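# A Short Proof of the Energy Bounds for Gaussian Joint Source-Channel Coding with a Geometric Staircase Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-variance Gaussian source is sent with unlimited bandwidth over a Gaussian channel whose noise variance is known only to the receiver. For every $k\ge1$, distortion $\lambda^{-k}$ is required whenever this variance is at most $\gamma^{-k}$, where $\gamma,\lambda>1$. Baniasadi showed that the minimum energy per source symbol lies between $\log(\lambda/4)/(\gamma-1)$ and $(\log\lambda)/(\gamma-1)$. We give a short, self-contained proof, with 2 in place of 4. The converse is a telescoping sum and uses neither the entropy power inequality nor any result on broadcast channels. The same tools recover his two bounds for staircases with two steps.

## I. Introduction

Consider sending a Gaussian source over an additive white Gaussian noise channel with unlimited bandwidth and energy $E$ per source symbol. If the transmitter knows the noise variance $N$, the best distortion is $e^{-E/N}$ [2]. If it does not, a single signal must serve many noise levels. Köken and Tuncel [3] asked for the least energy $E_{\min}(\mathcal D)$ that keeps the distortion below a prescribed profile $\mathcal D(N)$ for all $N$. Polynomial profiles were studied in [3]–[5].

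Baniasadi [1] considered staircase profiles. For the geometric staircase, which demands distortion $\lambda^{-k}$ at noise level $\gamma^{-k}$ with $\gamma,\lambda>1$, his main result [1, Theorems 3 and 4] is

$$\frac{\log(\lambda/4)}{\gamma-1}\le E_{\min}(\mathcal D)\le\frac{\log\lambda}{\gamma-1}.\tag{1}$$

The difficult half is the lower bound, which [1] deduces from a multi-receiver broadcast converse of Tian, Diggavi and Shamai [6].

Here we prove (1) directly. For a fixed code, we follow one function of $N$: the mutual information between source and channel output, multiplied by $N$. Suitably normalized, it lies between $0$ and $E$. Each step of the staircase, taken by itself, forces this function to drop by a definite amount, and adding the drops gives the lower bound.

Section II fixes the notation, and Section III compares the argument with earlier ones. Section IV-A contains the whole proof of (1). Section IV-B, which is not needed for (1), treats staircases with two steps. Section V concludes.

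## II. Notation and Preliminaries

The source is $X\sim\mathcal N(0,I_n)$. An encoder produces $U=f(X)\in\mathbb R^m$. At noise level $N$ the receiver sees $V_N=U+\sqrt N\,W$, where $W\sim\mathcal N(0,I_m)$ is independent of $X$, and outputs $g_N(V_N)$. The code has *energy* $\frac1n\mathbb E\|U\|^2$ and *distortion* $\frac1n\mathbb E\|X-g_N(V_N)\|^2$ at level $N$. We call $Q=1/N$ the channel *quality*. Logarithms are natural.

**Definition 1** ([1], [3]). The pair $(\mathcal D,E)$ is *achievable* if, for each $\epsilon>0$, some code, with any $m$ and $n$, has energy at most $E+\epsilon$ and distortion at most $\mathcal D(N)+\epsilon$ at every $N>0$. The infimum of such $E$ is $E_{\min}(\mathcal D)$.

A *staircase* with $K\le\infty$ steps is specified by qualities $0<Q_1<Q_2<\cdots$ and fidelities $1=a_0<a_1<\cdots$. Put $N_k=1/Q_k$ and $D_k=1/a_k$. The profile equals $1$ for $N>N_1$ and equals $D_k$ for $N_{k+1}<N\le N_k$, where $N_{K+1}=0$ if $K$ is finite.

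From information theory we need only the chain rule, data processing, the fact that conditioning reduces entropy, and the Gaussian maximum-entropy bound [7]. The last says that if $A\in\mathbb R^d$ can be estimated from $B$ with mean squared error at most $d\sigma^2$, then

$$h(A\mid B)\le\frac d2\log(2\pi e\sigma^2).\tag{2}$$

## III. Previous Work

Nothing in this section is assumed in the proofs.

### A. Lower Bounds on $E_{\min}(\mathcal D)$

Reznic, Feder and Zamir [8] obtained a two-receiver converse using a noisy copy of the source, a device due to Ozarow [9]. The extension to $K$ receivers in [6] combines four ingredients:

- a Markov chain of noisy copies of the source;
- a lemma on differences of mutual informations along that chain;
- the conditional entropy power inequality;
- a backward induction through a sum of exponentials.

Its infinite-bandwidth limit was taken in [3], and [1] evaluates that limit on the staircase. Khezeli and Chen [10] rederived the two-receiver converse by reducing it to a broadcast capacity region. The converse for that region rests on the entropy power inequality or, alternatively, on differential properties of the minimum mean-square error [11].

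We keep the noisy copy, and we take the choice of its variance and the first estimate in (4) below from [6]. We avoid the four ingredients above and the bandwidth limit. In their place we use Lemma 1, a known consequence of the concavity of mutual information in the signal-to-noise ratio [12, Corollary 1]. We prove it by splitting the channel into independent observations, in the spirit of [12], and applying the textbook argument for entropy rates [7, Ch. 4]. A related phenomenon is the optimality of time sharing on wideband Gaussian broadcast channels [13].

The constant 2 in Theorem 1 can also be extracted from [6, Theorem 1]. Our contribution is the shorter proof.

### B. Upper Bounds on $E_{\min}(\mathcal D)$

The upper bounds in [1] specialize the layered scheme of [3]. We keep its layers and build them from parts that can be analyzed in a few lines: greedy quantization of the residual, as in Jeong and Kim [14], and classical pulse-position signaling. In Theorem 4, side information shortens the decoder's list of candidates, so no binning is needed. This idea is borrowed from Tuncel [15].

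## IV. Analysis of Staircase Profiles

### A. $Q_k=\gamma^k$, $a_k=\lambda^k$ and $K=\infty$

#### 1) Lower Bound

**Lemma 1.** *Fix an encoder of finite energy and a random vector $S$ such that the channel noise is independent of $(X,S)$. Then $N\,I(X;V_N\mid S)$ is nondecreasing in $N$.*

*Proof.* Let $\phi(Q)=I(X;V_{1/Q}\mid S)$, which is nondecreasing by data processing. We must show that $\phi(Q)/Q$ is nonincreasing.

Let $Y_1,Y_2,\dots$ be observations of $U$ in independent Gaussian noises of variance $1/\delta$. The average of the first $j$ is a sufficient statistic and has quality $j\delta$. Hence

$$\phi(j\delta)=\sum_{i=1}^j\big[h(Y_i\mid Y_1,\dots,Y_{i-1},S)-h(Y_1\mid X)\big].$$

The summands are nonincreasing in $i$, because the $Y_i$ are exchangeable given $S$ and conditioning reduces entropy. So $\phi(j\delta)/j$ is nonincreasing in $j$.

Given $Q<Q'$, take $\delta=Q/j$ and $j'=\lceil jQ'/Q\rceil$. Then $\phi(Q')\le\phi(j'\delta)\le(j'/j)\,\phi(Q)$. Let $j\to\infty$. ∎

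**Theorem 1.** *For the geometric staircase with $\gamma,\lambda>1$,*

$$E_{\min}(\mathcal D)\ge\frac{\log(\lambda/2)}{\gamma-1}.$$

*Proof.* For a code of energy at most $E$, define $\Phi(N)=\frac{2N}{n}I(X;V_N)$. By (2),

$$0\le\Phi(N)\le\frac{mN}{n}\log\Big(1+\frac{nE}{mN}\Big)\le E.\tag{3}$$

Suppose that the distortion at level $N$ is at most $D$, and let $N'<N$. Put $S=X+\sqrt\tau\,G$, where $\tau>0$ and $G\sim\mathcal N(0,I_n)$ is independent of everything else. The reconstruction $g_N(V_N)$ estimates $S$ with mean squared error at most $n(D+\tau)$. Thus (2) and data processing give, respectively,

$$I(S;V_N)\ge\frac n2\log\frac{1+\tau}{D+\tau},\qquad I(S;V_{N'})\le I(S;X)=\frac n2\log\frac{1+\tau}{\tau}.\tag{4}$$

At every noise level $I(X;V\mid S)=I(X;V)-I(S;V)$, since $S - X - V$ is a Markov chain. Lemma 1 and (4) therefore yield

$$\begin{aligned}\Phi(N)-\Phi(N')&\ge\frac2n\big[N\,I(S;V_N)-N'\,I(S;V_{N'})\big]\\&\ge N\log\frac1{D+\tau}-N'\log\frac1\tau,\end{aligned}\tag{5}$$

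where we dropped the term $(N-N')\log(1+\tau)\ge0$. For $\tau=D$ the right side is $(N-N')\log\frac1D-N\log2$.

Now let $(\mathcal D,E)$ be achievable and take a code from Definition 1. Apply this bound to $(N,N')=(N_k,N_{k+1})$ and sum over $k\le\ell$. The left side telescopes, so (3) gives

$$E+\epsilon\ge\sum_{k=1}^{\ell}\Big[(N_k-N_{k+1})\log\frac1{D_k+\epsilon}-N_k\log2\Big].$$

Let $\epsilon\to0$ and then $\ell\to\infty$. The theorem follows because $\log(1/D_k)=k\log\lambda$ and

$$\sum_{k\ge1}k(N_k-N_{k+1})=\sum_{k\ge1}N_k=\frac1{\gamma-1}.\qquad∎$$

**Remark 1.** Taking $\tau=D/(\gamma-1)$ in (5) replaces $\log 2$ by the binary entropy $H_b(1/\gamma)\le\log2$. Thus $E_{\min}(\mathcal D)\ge[\log\lambda-H_b(1/\gamma)]/(\gamma-1)$.

#### 2) Upper Bound

Let $C$ be uniform on the unit sphere of $\mathbb R^n$ and let $u$ be a unit vector. The density of $\langle u,C\rangle$ on $[-1,1]$ is proportional to $(1-s^2)^{(n-3)/2}$. Hence, for fixed $0<t<1$,

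$$p_n(t):=\mathbb P\{\langle u,C\rangle\ge t\}=(1-t^2)^{n/2+o(n)}.\tag{6}$$

Limits of random variables below are in probability as $n\to\infty$.

**Theorem 2.** *For the geometric staircase with $\gamma,\lambda>1$,*

$$E_{\min}(\mathcal D)\le\frac{\log\lambda}{\gamma-1}.$$

*Proof.* Given $\epsilon>0$, choose $\ell\ge1$ with $D_\ell\le\epsilon/2$. It suffices to reach distortion $D_k+\epsilon/2$ at level $N_k$ for each $k\le\ell$. Indeed, a receiver with $N>N_1$ outputs zero, and one with $N<N_k$ can add noise to imitate level $N_k$. Averaging its output over the added noise makes it deterministic and, by convexity, does not increase the distortion.

*Quantization.* For each $k\le\ell$, draw $M_k=\lceil(a_k/a_{k-1})^{n/2}\rceil$ uniform unit vectors $C_k(j)$, all independently. Starting from $R_0=X$, let $J_k$ maximize $\langle R_{k-1},C_k(j)\rangle$ over $j$, and set

$$R_k=R_{k-1}-\sqrt{n(D_{k-1}-D_k)}\;C_k(J_k).$$

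Put $t_k=\sqrt{1-D_k/D_{k-1}}$. By (6), $M_kp_n(t)$ tends to infinity for $t<t_k$ and to zero for $t>t_k$. The $k$th codebook is independent of $R_{k-1}$, so the cosine between $R_{k-1}$ and $C_k(J_k)$ tends to $t_k$. By induction from $\|X\|^2/n\to1$,

$$\frac{\|R_k\|^2}{n}\to D_{k-1}-2t_k\sqrt{D_{k-1}(D_{k-1}-D_k)}+(D_{k-1}-D_k)=D_k.$$

*Transmission.* Choose $B_k>b_k>N_k\log(a_k/a_{k-1})$. Give layer $k$ its own $M_k$ channel uses, and send $\sqrt{nB_k}$ in position $J_k$ and zero elsewhere. The receiver picks the position with the largest output. An error requires a wrong position to reach $\sqrt{nb_k}$ or the right one to fall below it. For $N\le N_k$, this has probability at most

$$M_k\,e^{-nb_k/(2N_k)}+e^{-n(\sqrt{B_k}-\sqrt{b_k})^2/(2N_k)}\to0.\tag{7}$$

The energy $\sum_{k\le\ell}B_k$ can be made arbitrarily close to $\sum_{k\le\ell}\gamma^{-k}\log\lambda$, which is less than $(\log\lambda)/(\gamma-1)$.

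*Reconstruction.* At level $N_k$, the receiver adds the scaled codewords it has decoded in the first $k$ layers. The result $\hat X_k$ equals $X-R_k$ with probability tending to one, so $\Delta_k=\|X-\hat X_k\|^2/n\to D_k$. Since $\|\hat X_k\|\le k\sqrt n$, the second moment of $\Delta_k$ is bounded in $n$. Therefore $\mathbb E\sum_{k\le\ell}|\Delta_k-D_k|\to0$. For large $n$, some fixed choice of codebooks makes this expectation at most $\epsilon/2$. ∎

Theorems 1 and 2 prove (1).

### B. $K=2$

#### 1) Lower Bound

The bound of [1, Theorem 5] is the following supremum, written there in closed form.

**Theorem 3.** *For any staircase with two steps,*

$$E_{\min}(\mathcal D)\ge\sup_{\tau>0}\Big[N_1\log\frac{1+\tau}{D_1+\tau}+N_2\log\frac{D_2+\tau}{(1+\tau)D_2}\Big].$$

*Proof.* Fix $\tau$ and take $S$ as in Theorem 1. The bracket is continuous in $D_1$ and $D_2$, so we suppress $\epsilon$. By (3), the chain rule and Lemma 1,

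$$\frac{nE}{2}\ge N_1I(X;V_{N_1})\ge N_1I(S;V_{N_1})+N_2I(X;V_{N_2}\mid S).$$

The first term on the right is bounded in (4). For the second, $h(X\mid S)=\frac n2\log\frac{2\pi e\tau}{1+\tau}$, while $(\tau g_{N_2}(V_{N_2})+D_2S)/(\tau+D_2)$ estimates $X$ with mean squared error at most $n\tau D_2/(\tau+D_2)$. By (2), $I(X;V_{N_2}\mid S)\ge\frac n2\log\frac{D_2+\tau}{(1+\tau)D_2}$. ∎

#### 2) Upper Bound

Minimizing the next bound over $E_0$ gives [1, Theorem 6].

**Theorem 4.** *For any staircase with two steps and $0\le E_0\le L:=\min\big\{\frac{a_1-1}{Q_1},\frac{a_2-a_1}{Q_2-Q_1}\big\}$,*

$$E_{\min}(\mathcal D)\le E_0+N_1\log\frac{a_1}{1+E_0Q_1}+N_2\log\frac{a_2}{a_1+E_0(Q_2-Q_1)}.$$

*Proof.* By continuity assume $0<E_0<L$. Put $\beta_0=1$ and $\beta_k=a_k-E_0Q_k$, so that $\beta_0<\beta_1<\beta_2$. Use the quantizer of Theorem 2 with $\beta_k$ in place of $a_k$ and $1/\beta_k$ in place of $D_k$. Send its indices by pulses of energies $B_k$, and also send $\sqrt{E_0}\,X$ over $n$ further channel uses.

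Suppose that the receiver at level $N_k$ knows the indices before $J_k$. (The second receiver obtains $J_1$ by imitating the first.) It can then form $Y=\sqrt{E_0}\,R_{k-1}+\sqrt{N_k}\,W$, where $W$ is the normalized noise on the uncoded part. This vector is independent of the $k$th codebook, and

$$\frac{\|Y\|^2}{n}\to\frac{E_0}{\beta_{k-1}}+N_k,\qquad\frac{\langle Y,C_k(J_k)\rangle}{\sqrt n}\to\sqrt{\frac{E_0}{\beta_{k-1}}-\frac{E_0}{\beta_k}}.$$

So the cosine between $Y$ and $C_k(J_k)$ tends to the number $s_k\in(0,1)$ satisfying

$$\frac{\beta_k}{\beta_{k-1}}(1-s_k^2)=\frac{a_k}{\beta_{k-1}+E_0Q_k}=:\rho_k.$$

Fix $0<s<s_k$, and let the receiver examine only those positions whose codewords have cosine at least $s$ with $Y$. This list contains $J_k$ with probability tending to one. It has expected size $M_kp_n(s)$ and is independent of the noise on the pulses. Hence, apart from a vanishing term, the error bound (7) holds with $M_kp_n(s)$ in place of $M_k$. By (6), with $s$ close to $s_k$, any $B_k>N_k\log\rho_k$ suffices. This gives the stated energy.

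Knowing $J_k$, the receiver forms $\sqrt{E_0}\,R_k+\sqrt{N_k}\,W$, multiplies it by $\sqrt{E_0}\,Q_k/a_k$, and adds the result to $X-R_k$. The normalized squared error tends to $(\beta_k+E_0Q_k)/a_k^2=D_k$, and its second moment is bounded. We conclude as in Theorem 2. ∎

## V. Conclusions and Future Work

The converse for the geometric staircase follows from inequality (5), which involves two noise levels and only one distortion constraint. Because (5) telescopes, the receivers never have to be treated jointly. We have not determined $E_{\min}(\mathcal D)$ exactly. Remark 1 and Theorem 2 leave a gap of $H_b(1/\gamma)/(\gamma-1)$, and closing it is a natural next problem.
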